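# A short existence proof for robust optimal ship hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zerrouq and Pierre minimize the expected total resistance of a thin ship of prescribed volume, when the speed is random and stays in a compact subset of $(0,+\infty)$. On a fixed bounded Lipschitz domain, they show that there is exactly one optimal hull and characterize it by a nonlocal boundary value problem. They also obtain an optimal hull whose support is free within a bounding box, under an upper bound on its area. Their proofs depend on the integrability of Michell's oscillatory kernel up to the water surface. We derive both theorems, with the same hypotheses, from a one-dimensional inequality which bounds the wave resistance by the Dirichlet energy. The singularity of the kernel is never analyzed. On a rectangle, the argument also raises the regularity of the optimal hull from $W^{2,q}$, $q<5/4$, to $W^{2,q}$, $q<4/3$.

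**Keywords:** Michell's integral, Dirichlet energy, robust optimization, Riesz representation.

**Mathematics Subject Classification:** 49J55, 49Q10, 76B20.

## 1. Introduction

A hull designed for one speed may perform poorly at another. For this reason, Zerrouq and Pierre [6] treat the speed as a random variable and minimize the average of the total resistance, which consists of Michell's wave resistance [5] and a viscous term containing the Dirichlet energy. Their main theoretical result [6, Theorem 3.5] states that, on a fixed domain, the minimizer exists, is unique, and is the only solution of a mixed boundary value problem involving the averaged Michell kernel. Its companion [6, Theorem 5.1] provides a minimizer when the support is also unknown. We give a shorter proof of both.

For a known speed, Dambrine, Pierre and Rousseaux [3] studied nonnegative hulls over a rectangle. They regarded the resistance as a squared Hilbert norm, and obtained existence and uniqueness from Fatou's lemma and strict convexity [3, Theorem 3.1 and Remark 3.2]. That argument does not show that Michell's integral is finite on the whole energy space, and it does not give the boundary value problem. The difficulty lies in these two points. The bound $O(\lambda^{-4})$ on the squared wave amplitude which follows from [3, (3.1)] leaves a logarithmic divergence, and the optimality condition in [3, Proposition 3.8] is derived for a truncated integral.

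Dambrine and Pierre [1, Appendix A] handled the full integral by proving that its kernel is in $L^q$ for $q<5/4$. This depends on cancellation in an oscillatory integral. The proof in [6] imports that theorem and a continuity lemma from [2], transfers the $L^q$ bound to the averaged kernel, and concludes with the compact embedding of $H^1$ in $L^{q'}$, $q'>5$.

We return instead to the amplitude. The classical inequality $\sup|\varphi|^2\le 2\int|\varphi\varphi'|$, familiar from the proof of the trace theorem, improves $O(\lambda^{-4})$ to $O(\lambda^{-5})$ (Lemma 3.1). With this extra power, every integral that we need converges absolutely. Fubini's theorem then identifies the nonlocal term, and the Riesz representation theorem gives existence, uniqueness and the boundary value problem together. The fixed-domain theorem thus requires no oscillatory estimate of the kernel, no Sobolev embedding and no minimizing sequence. No result of [1, 2, 3, 6] is used in the proofs.

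Section 2 states the two problems. The fixed domain is treated in Section 3 and the free support in Section 4.

## 2. The optimal design problems

### 2.1. Functional setting

The setting is that of [6]. The variable $z$ is the depth, and $\Pi=\mathbb R\times(0,+\infty)$. Let $D\subset\Pi$ be open, bounded and connected, with Lipschitz boundary, and suppose that $\partial D\cap\{z=0\}$ is a segment or is empty. We write $\Gamma_N$ for its relative interior and $\Gamma_0=\partial D\setminus\Gamma_N$. We choose $x_0$, $L$ and $d$ so that
$$D\subset(x_0,x_0+L)\times(0,d).$$
Hulls are real-valued functions. Given a half-volume $\mathcal V>0$, put
$$H(D)=\{u\in H^1(D): u|_{\Gamma_0}=0\},\qquad H_{\mathcal V}(D)=\Big\{u\in H(D):\int_Du=\mathcal V\Big\}.$$

We extend each $u\in H(D)$ by zero. Since its trace vanishes on $\partial D\cap\Pi$, the extension lies in $H^1(\Pi)$, and
$$u(x,z)=-\int_z^d\partial_zu(x,t)\,dt\quad\text{for a.e. }(x,z)\in\mathbb R\times(0,d).\tag{2.1}$$
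In particular $\|u\|_{L^2}\le d\|\nabla u\|_{L^2}$, so $H(D)$ is a Hilbert space for the norm $\|\nabla u\|_{L^2}$.

### 2.2. The expected resistance

A speed $U$ is described by its Kelvin wave number $\alpha=g/U^2$, where $g$ is the gravity. For $\alpha,\lambda>0$, the wave amplitude of a hull $u$ is
$$Tu(\alpha,\lambda)=\int_Du\,e_{\alpha,\lambda},\qquad\text{where}\quad e_{\alpha,\lambda}(x,z)=e^{-i\alpha\lambda x-\alpha\lambda^2z}.$$
It is continuous in $(\alpha,\lambda)$. The normalized viscous and wave resistances are
$$J_0(u)=\int_D|\nabla u|^2,\qquad J_{wave}(u,\alpha)=\frac{8\alpha^4}{\pi}\int_1^\infty|Tu(\alpha,\lambda)|^2\frac{\lambda^4\,d\lambda}{\sqrt{\lambda^2-1}}.$$

Let the wave number be a random variable $\nu$ whose law $\mathbb P_\nu$ is supported in an interval $[\nu_{\min},\nu_{\max}]\subset(0,+\infty)$. Dirac masses are allowed. Fix a drag coefficient $C_F>0$ and a continuous weight $h:(0,+\infty)\to(0,+\infty)$, called $\tilde h$ in [6]. The cost is
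$$\mathcal J_D(u)=\mathbb E\Big[h(\nu)\Big(2|D|+J_0(u)+\frac1{C_F}J_{wave}(u,\nu)\Big)\Big].\tag{2.2}$$
For water of density $\rho$, the choice $h(\alpha)=\rho gC_F/(2\alpha)$ gives the expected total resistance.

We collect the weights in a constant $\kappa$ and a $\sigma$-finite measure $\mu$ on $[\nu_{\min},\nu_{\max}]\times(1,+\infty)$:
$$\kappa=\frac1{C_F\,\mathbb E[h(\nu)]},\qquad d\mu=\frac8\pi\,h(\alpha)\,\frac{\alpha^4\lambda^4}{\sqrt{\lambda^2-1}}\,d\lambda\,d\mathbb P_\nu(\alpha).$$
By Tonelli's theorem,
$$\mathcal J_D(u)=\mathbb E[h(\nu)]\Big(2|D|+J_0(u)+\kappa\int|Tu|^2\,d\mu\Big).\tag{2.3}$$

For $p=(x,z)$ and $p'=(x',z')$ in $\Pi$, the averaged Michell kernel and its integral operator are
$$H_\nu(p,p')=\int e^{-\alpha\lambda^2(z+z')}\cos\big(\alpha\lambda(x-x')\big)\,d\mu,\qquad Wu(p)=\int_DH_\nu(p,p')\,u(p')\,dp'.$$
Both integrals converge absolutely for every $p\in\Pi$ and $u\in L^1(D)$. Indeed, the density of $\mu$ is integrable near $\lambda=1$ and has polynomial growth, so
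$$\int e^{-\alpha\lambda^2z}\,d\mu<+\infty\quad\text{for all }z>0.\tag{2.4}$$

### 2.3. The two problems

The first problem is to minimize $\mathcal J_D$ over $H_{\mathcal V}(D)$. The associated boundary value problem [6, (3.16)] is
$$\begin{cases}-\Delta u+\kappa\,Wu=C&\text{in }D,\\ \int_Du=\mathcal V,\\ u=0&\text{on }\Gamma_0,\\ \partial u/\partial n=0&\text{on }\Gamma_N,\end{cases}\tag{2.5}$$
where the real constant $C$ is one of the unknowns. As usual, a solution in $H^1(D)$ is a function $u\in H_{\mathcal V}(D)$ such that, for some $C$,
$$\int_D\nabla u\cdot\nabla v+\kappa\int_D(Wu)\,v=C\int_Dv\quad\text{for all }v\in H(D).\tag{2.6}$$
Lemma 3.2 will show that $(Wu)v$ is integrable.

In the second problem, a bounding box $Q$ is given, subject to the same assumptions as $D$, together with an area $a\in(0,|Q|)$. The cost $\mathcal J$ is (2.2), with all integrals taken over $Q$ and with $2a$ in place of $2|D|$. It is minimized over
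$$C_{\mathcal V,a}(Q)=\big\{u\in H_{\mathcal V}(Q):|\{u\ne0\}|\le a\big\}.$$

## 3. The optimal hull on a fixed domain

### 3.1. Two lemmas

The whole argument rests on the first inequality below.

**Lemma 3.1.** *For all $u\in H(D)$ and $\alpha,\lambda>0$,*
$$|Tu(\alpha,\lambda)|^2\le\frac{L\,J_0(u)}{\alpha^3\lambda^5}.\tag{3.1}$$
*Consequently,*
$$J_{wave}(u,\alpha)\le4\alpha L\,J_0(u).\tag{3.2}$$

*Proof.* Set $\xi=\alpha\lambda$ and $\varphi(z)=\int_{\mathbb R}u(x,z)e^{-i\xi x}\,dx$. The function $\varphi$ belongs to $H^1(0,+\infty)$, vanishes for $z\ge d$, and satisfies
$$i\xi\varphi=\int_{\mathbb R}\partial_xu\;e^{-i\xi x}\,dx,\qquad\varphi'=\int_{\mathbb R}\partial_zu\;e^{-i\xi x}\,dx.$$
These integrals extend over an interval of length $L$. By the Cauchy–Schwarz inequality, $\xi^2|\varphi|^2+|\varphi'|^2\le L\int_{\mathbb R}|\nabla u|^2dx$ for a.e. $z$. Hence
$$\xi\sup|\varphi|^2\le\int_0^d2\xi|\varphi||\varphi'|\,dz\le\int_0^d\big(\xi^2|\varphi|^2+|\varphi'|^2\big)\,dz\le L\,J_0(u).$$
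Since $|Tu|=\big|\int_0^\infty\varphi(z)e^{-\alpha\lambda^2z}dz\big|\le\sup|\varphi|/(\alpha\lambda^2)$, we obtain (3.1). Then (3.2) follows from
$$\int_1^\infty\frac{d\lambda}{\lambda\sqrt{\lambda^2-1}}=\frac\pi2.\qquad\square$$

The same inequality controls the nonlocal term up to the water surface.

**Lemma 3.2.** *Let $u\in H(D)$. Then $Wu\in C^\infty(\Pi)$, and $|Wu(x,z)|\le c\,z^{-3/4}$ in $D$ for a constant $c$ independent of $(x,z)$. For every $v\in H(D)$, the product $(Wu)v$ is integrable and*
$$\int_D(Wu)\,v=\operatorname{Re}\int Tu\,\overline{Tv}\,d\mu.\tag{3.3}$$

*Proof.* The integrand defining $H_\nu(p,p')$ is the real part of $\overline{e_{\alpha,\lambda}(p)}\,e_{\alpha,\lambda}(p')$. By (2.4) and $|e_{\alpha,\lambda}(p')|\le1$, Fubini's theorem applies for each fixed $p\in\Pi$ and gives
$$Wu(p)=\operatorname{Re}\int Tu(\alpha,\lambda)\,\overline{e_{\alpha,\lambda}(p)}\,d\mu.\tag{3.4}$$
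Derivatives in $p$ only produce polynomial factors in $(\alpha,\lambda)$, which the exponential absorbs locally uniformly in $\Pi$. Thus $Wu$ is smooth.

Next we insert (3.1) and split the $\lambda$-integral at $2$. For $0<z<d$, with constants independent of $z$,
$$\begin{aligned}\int|Tu|\,e^{-\alpha\lambda^2z}\,d\mu&\le c_1\int_1^\infty e^{-\nu_{\min}\lambda^2z}\frac{\lambda^{3/2}\,d\lambda}{\sqrt{\lambda^2-1}}\\&\le c_2\Big(1+\int_0^\infty e^{-\nu_{\min}\lambda^2z}\lambda^{1/2}\,d\lambda\Big)\le c\,z^{-3/4}.\end{aligned}$$
The last step is the substitution $t=\lambda\sqrt z$. This proves the bound on $Wu$.

Finally, (2.1) gives $\int_Dz^{-3/4}|v|\le4d^{1/4}\|\partial_zv\|_{L^1}<+\infty$. We may therefore multiply (3.4) by $v$, integrate over $D$ and exchange the integrals. The result is (3.3). $\square$

### 3.2. Existence, uniqueness and regularity

On $H(D)$, define
$$\langle u,v\rangle_*=\int_D\nabla u\cdot\nabla v+\kappa\operatorname{Re}\int Tu\,\overline{Tv}\,d\mu.$$
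By (3.2), this is a well-defined inner product, whose norm satisfies
$$J_0(u)\le\|u\|_*^2\le\Big(1+\frac{4\nu_{\max}L}{C_F}\Big)J_0(u).\tag{3.5}$$
It therefore makes $H(D)$ a Hilbert space, with the topology of $H^1(D)$. We can now prove [6, Theorem 3.5].

**Theorem 3.3.** *Under the assumptions of Section 2, $\mathcal J_D$ has exactly one minimizer $u_D^\star$ in $H_{\mathcal V}(D)$, and $u_D^\star$ is the only solution of (2.5) in $H^1(D)$. Moreover, $u_D^\star\in C^\infty(D)$ and the first equation of (2.5) holds at every point of $D$.*

*Proof.* By the Riesz representation theorem, there is $w\in H(D)$ such that $\langle w,v\rangle_*=\int_Dv$ for all $v\in H(D)$. This linear form is not zero, so $w\ne0$, and $H_{\mathcal V}(D)$ is the hyperplane $\{u:\langle w,u\rangle_*=\mathcal V\}$. By (2.3), minimizing $\mathcal J_D$ amounts to minimizing $\|\cdot\|_*$. By Pythagoras' theorem, the hyperplane has exactly one point of least norm, namely
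$$u_D^\star=\frac{\mathcal V}{\|w\|_*^2}\,w.$$

By (3.3), equation (2.6) says that $\langle u,v\rangle_*=C\langle w,v\rangle_*$ for all $v\in H(D)$, that is, $u=Cw$. The only multiple of $w$ in $H_{\mathcal V}(D)$ is $u_D^\star$. Hence $u_D^\star$ solves (2.5), and no other function does.

The last assertion holds because $Wu_D^\star$ is smooth, and an $H^1$ function with smooth Laplacian is smooth in the interior [4, Corollary 8.11]. $\square$

The bound on $Wu$ also improves [6, Theorem 3.7], where the range is $q<5/4$.

**Corollary 3.4.** *If in addition $D$ is a rectangle, then $u_D^\star\in W^{2,q}(D)$ for all $1<q<4/3$.*

*Proof.* By Lemma 3.2, $f=C-\kappa Wu_D^\star$ lies in $L^q(D)$. The set $\Gamma_N$ is one side of $D$ or is empty. Extend $u_D^\star$ and $f$ by successive reflections to the open $3\times3$ block $R$ of rectangles centered on $D$, evenly across the Neumann side and oddly across the Dirichlet sides. This gives $\tilde u\in H^1(R)$ and $\tilde f\in L^q(R)$.

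For $\psi\in C_c^\infty(R)$, reflect the nine pieces of $\psi$ back to $D$ and add them with the same signs. The sum vanishes on $\Gamma_0$, and using it in (2.6) shows that $-\Delta\tilde u=\tilde f$ in $R$. The Newtonian potential of a function in $L^q(R)$, $1<q<\infty$, belongs to $W^{2,q}(R)$ [4, Theorem 9.9]. As $\tilde u$ differs from such a potential by a harmonic function, it belongs to $W^{2,q}_{loc}(R)$. Since $\overline D\subset R$, the claim follows. $\square$

## 4. The optimal hull with a free support

It remains to prove [6, Theorem 5.1]. By (3.5), the wave term is part of a Hilbert norm, so its convergence need not be studied separately. The area constraint is handled by the standard Fatou argument, as in [6].

**Theorem 4.1.** *Under the assumptions of Section 2, $\mathcal J$ attains its minimum on $C_{\mathcal V,a}(Q)$.*

*Proof.* We use the norm $\|\cdot\|_*$ with $Q$ in place of $D$, so that $\mathcal J(u)=\mathbb E[h(\nu)]\,(2a+\|u\|_*^2)$. The set $C_{\mathcal V,a}(Q)$ is not empty, as it contains smooth functions supported in a small disc.

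A minimizing sequence $(u_n)$ is bounded in $H(Q)$. By Rellich's theorem, a subsequence converges to some $u^\star$ weakly in $H(Q)$, strongly in $L^2(Q)$ and almost everywhere. Then $\int_Qu^\star=\mathcal V$. Along this subsequence, $\mathbf 1_{\{u^\star\ne0\}}\le\liminf\mathbf 1_{\{u_n\ne0\}}$ a.e., so Fatou's lemma gives $|\{u^\star\ne0\}|\le a$. Thus $u^\star\in C_{\mathcal V,a}(Q)$. Weak convergence implies $\|u^\star\|_*\le\liminf\|u_n\|_*$, so $u^\star$ is a minimizer. $\square$
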